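\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\mR}{\mathbb{R}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{A Short and Elementary Proof of the Bi-SCORE\\
Misclustering Bound for Weighted Bipartite Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bi-SCORE finds communities in a weighted bipartite network by clustering
truncated ratios of singular vectors. Xie, Pan and Zhang bound its number of
errors under a degree-corrected block model with Poisson weights. We give a
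short proof of their theorem, with the same rate and the same probability.
One scalar inequality controls a truncated ratio however small its denominator
is, so nodes with inaccurate denominators need no separate analysis. One count
of walks compares the noise matrix with a single Poisson variable, so no matrix
concentration theorem is needed. The only named results we use without proof
are the Perron--Frobenius theorem and the inequalities of Weyl and Markov, and
the growth condition in the original hypotheses is dropped. When the two sides
have different numbers of communities, the error bounds still hold on both
sides. In that case we show that the accompanying claim of correct clustering
can fail on the side with more communities, and we prove a corrected version.
\end{abstract}

\section{Introduction}\label{sec:intro}

Weighted bipartite networks record counts of interactions between two kinds of
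objects, such as citing and cited journals. Their degrees often vary widely,
and this variation can conceal the communities from ordinary spectral
clustering. The SCORE method of \citet{jin2015} removes it by dividing the
leading eigenvectors, entry by entry, by the first one. \citet{xie2025} adapt
the method to weighted bipartite networks under the name Bi-SCORE. Their main
result, Theorem~1, bounds the numbers of misclustered row and column nodes.

Related guarantees form three groups. The first concerns truncated ratios.
\citet{jin2015} treats undirected networks and \citet{wang2020} treat directed
ones; these are the closest predecessors of the Bi-SCORE analysis. The second
concerns rows scaled to unit length \citep{lei2015,rohe2016}. There the
normalization is easy to handle, because the inequality
$\|x\|\,\bigl\|\hat x/\|\hat x\|-x/\|x\|\bigr\|\le 2\|\hat x-x\|$ holds for all
nonzero vectors. The third uses entrywise eigenvector estimates to reach
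exponential rates or exact recovery; see the survey of \citet{ke2023} and, for
bipartite networks, \citet{qing2026}. These last results are for Bernoulli
edges and other algorithms, and they rest on finer perturbation theory.

The proof of \citet{xie2025} follows the first group and consists of five
propositions and eight lemmas. Three things make it long or dependent on
advanced tools. It separates the nodes whose denominators are inaccurate,
counts them, and estimates the two classes by different arguments. It bounds
the noise by an inequality of \citet{bacry2018}, obtained through stochastic
calculus for matrix martingales. It also perturbs $AA^\top$ and $A^\top A$,
where $A$ is the adjacency matrix, which creates quadratic error terms that are
then absorbed using a growth condition.

Our proof avoids all three. First, if $|r|\le\tau$ for $r=b/a$, and $\hat r$ is
$\hat b/\hat a$ truncated to $[-\tau,\tau]$, then
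\begin{equation}\label{eq:key}
  |a|\,|\hat r-r|\le|\hat b-b|+3\tau|\hat a-a| .
\end{equation}
This needs no lower bound on $|\hat a|$, and it makes truncated ratios as easy
to analyze as rows of unit length. Second, each normalized trace moment of the
symmetrized noise is at most the corresponding central moment of one Poisson
variable. A scalar Chernoff bound then gives the required concentration. Third,
the same symmetrization treats left and right singular vectors together, with
an error that is linear in the noise.

The remaining ingredients are borrowed, although we prove them in full. The
factorization of the mean matrix, the use of the Perron vector and the final
$k$-means argument come from \citet{jin2015} and \citet{wang2020}. The
symmetrization is used for co-clustering by \citet{rohe2016}, and our
perturbation step is the argument of \citet{yu2015} for the Davis--Kahan
theorem. The count of walks is an instance of the classical trace method. It is
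a Poisson analogue of the pairing-by-pairing estimate of \citet{buchholz2001},
with vertices summed out in order of appearance as in \citet{bandeira2016}. The
concentration inequality it yields is not new.

Section~\ref{sec:method} sets out the model, the algorithm and the results, and
Section~\ref{sec:discussion} comments on their scope. Appendix~\ref{app:proofs}
is the complete proof of the theorem. Appendix~\ref{app:additional}, on which
that proof does not depend, deals with the side that has more communities.

\section{Methodology}\label{sec:method}

We recall the setting of \citet{xie2025}, largely in their notation, and then
state four propositions that lead to the theorem.

\subsection{Weighted Bipartite DCBM}

In the weighted bipartite degree-corrected block model (DCBM), the row nodes
$\cV^r=\{1,\dots,n\}$ carry labels $c_i^r\in\{1,\dots,K\}$ and the column nodes
$\cV^c=\{1,\dots,m\}$ carry labels $c_j^c\in\{1,\dots,L\}$. The communities
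have positive sizes $n_1,\dots,n_K$ and $m_1,\dots,m_L$. The entries of
$A\in\mR^{n\times m}$ are independent Poisson variables with means
\[
  \Omega_{ij}=\theta_i\gamma_jB_{c_i^rc_j^c}.
\]
Here $B\in\mR^{K\times L}$ is fixed, whereas the heterogeneity parameters
$\theta\in\mR^n$ and $\gamma\in\mR^m$ may change with $n$ and $m$. Put
$\kappa=\min(K,L)$. We take $\kappa\ge2$, since for $\kappa=1$ there are no
ratios and Theorem~\ref{thm:main} below is trivial.

\subsection{Algorithm}

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the
Frobenius norm, $M_{i\cdot}$ is row $i$ of a matrix $M$, and $\sigma_k(M)$ is
its $k$-th largest singular value. With $\tau_n=\log n$ and $\tau_m=\log m$,
Bi-SCORE has three steps.
\begin{enumerate}
\item Take the first $\kappa$ pairs of singular vectors in a singular value
decomposition (SVD) of $A$, as the columns of $\wh U\in\mR^{n\times\kappa}$ and
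$\wh V\in\mR^{m\times\kappa}$.
\item For $1\le k<\kappa$, let $\wh R^r_{ik}$ be the point of
$[-\tau_n,\tau_n]$ nearest to $\wh U_{i,k+1}/\wh U_{i1}$. If $\wh U_{i1}=0$,
any point of the interval may be used. Form $\wh R^c$ from $\wh V$ and $\tau_m$
in the same way.
\item Let $\wh X^r$ minimize $\|X-\wh R^r\|_F$ over matrices with at most $K$
distinct rows, and let $\wh X^c$ minimize $\|X-\wh R^c\|_F$ over matrices with
at most $L$. Nodes with equal rows form a cluster.
\end{enumerate}
\citet{xie2025} ask for exactly $K$ (or $L$) distinct rows. Such matrices are
dense among those allowed here, so their minimizers are also ours. A set of
nodes is \emph{correctly clustered} if two of its members share a cluster
exactly when they share a community.

\subsection{Theoretical Property}

Let $\theta^{(k)}$ be $\theta$ with the entries outside row community $k$ set
to zero, and define $\gamma^{(l)}$ likewise. Subscripts $\min$ and $\max$
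indicate extreme entries. Set
\[
  \cZ=\max(\theta_{\max},\gamma_{\max})\max(\|\theta\|_1,\|\gamma\|_1),
  \qquad
  \Delta=\sqrt{\log(nm)\cZ}+\log(nm).
\]

\begin{assumption}\label{as:B}
The matrix $B$ has rank $\kappa$ and entries in $[0,1]$, and both $BB^\top$ and
$B^\top B$ are irreducible.
\end{assumption}

Assumption~1 of \citet{xie2025} calls $B$ non-singular. Read literally, this
forces $K=L$, but their model also admits rectangular $B$ of full rank. Our
formulation covers both readings.

\begin{assumption}\label{as:theta}
We have $\theta_{\min},\gamma_{\min}>0$, and there is a constant $\alpha>0$ with
$\|\theta^{(k)}\|\ge\alpha\|\theta\|$ and
$\|\gamma^{(l)}\|\ge\alpha\|\gamma\|$ for all $k$ and $l$.
\end{assumption}

These are the positivity and balance conditions (5) and (6) of their
Assumption~2. Its growth condition (7) will not be needed. Both of our
assumptions are in force from now on. We start with the mean matrix.

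\begin{proposition}\label{prop:mean}
The matrix $\Omega$ has rank $\kappa$, and its compact SVD
$\Omega=U\Lambda V^\top$ satisfies
\begin{equation}\label{eq:rows}
  U_{i\cdot}=\frac{\theta_i}{\|\theta^{(c_i^r)}\|}Y_{c_i^r\cdot},
  \qquad
  V_{j\cdot}=\frac{\gamma_j}{\|\gamma^{(c_j^c)}\|}H_{c_j^c\cdot},
\end{equation}
where $Y\in\mR^{K\times\kappa}$ and $H\in\mR^{L\times\kappa}$ have orthonormal
columns. There is $\beta\in(0,1]$, depending only on $B$ and $\alpha$, such that
\[
  \min\{\sigma_1(\Omega)-\sigma_2(\Omega),\ \sigma_\kappa(\Omega)\}
  \ge\beta\|\theta\|\|\gamma\|
\]
and, with a suitable sign for the first singular pair, $Y_{k1}\ge\beta$ and
$H_{l1}\ge\beta$ for all $k$ and $l$.
\end{proposition}

Appendix~\ref{app:mean} obtains all these lower bounds from one compactness
argument. The next statement is the only probabilistic step.

\begin{proposition}\label{prop:noise}
With probability at least $1-1/n-1/m$, we have $\|A-\Omega\|<2\Delta$.
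\end{proposition}

Appendix~\ref{app:noise} proves this by counting walks. Corollary~4 of
\citet{bacry2018} gives the same bound with smaller constants.

Singular vectors have to be aligned before they are compared. Let $\cQ$ be the
set of $\kappa\times\kappa$ matrices $\diag(\pm1,O)$ with $O$ orthogonal.

\begin{proposition}\label{prop:vectors}
For every outcome $A$ there is $Q\in\cQ$ such that
\[
  \|\wh U-UQ\|_F^2+\|\wh V-VQ\|_F^2
  \le\frac{16\kappa\|A-\Omega\|^2}{\beta^2\|\theta\|^2\|\gamma\|^2}.
\]
\end{proposition}

The proof, in Appendix~\ref{app:vectors}, does not require the noise to be
small. Let $Q_U,Q_V\in\cQ$ minimize $\|\wh U-UQ_U\|_F$ and $\|\wh V-VQ_V\|_F$,
and define the population ratios
\[
  R^r_{ik}=\frac{(UQ_U)_{i,k+1}}{(UQ_U)_{i1}},\qquad
  R^c_{jk}=\frac{(VQ_V)_{j,k+1}}{(VQ_V)_{j1}},\qquad 1\le k<\kappa .
\]
The heterogeneity parameters cancel by \eqref{eq:rows}, leaving
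\begin{equation}\label{eq:ratio}
  (1,R^r_{i\cdot})=\pm\frac{Y_{c_i^r\cdot}Q_U}{Y_{c_i^r1}},\qquad
  (1,R^c_{j\cdot})=\pm\frac{H_{c_j^c\cdot}Q_V}{H_{c_j^c1}}.
\end{equation}

\begin{proposition}\label{prop:ratio}
If $\min(\tau_n,\tau_m)\ge1/\beta$, then for every outcome $A$,
\[
  \|\wh R^r-R^r\|_F^2\le
  \frac{16\kappa\tau_n^2\|\theta\|^2}{\beta^2\theta_{\min}^2}\|\wh U-UQ_U\|_F^2,
  \qquad
  \|\wh R^c-R^c\|_F^2\le
  \frac{16\kappa\tau_m^2\|\gamma\|^2}{\beta^2\gamma_{\min}^2}\|\wh V-VQ_V\|_F^2 .
\]
\end{proposition}

This is \eqref{eq:key} summed over all entries; see Appendix~\ref{app:ratio}.
In the notation of \citet{xie2025}, $Q_U=\diag(C_U,O_U)$ and
$Q_V=\diag(C_V,O_V)$. They specify these alignments only through the error
bounds in their Proposition~2. Our Proposition~\ref{prop:ratio} holds for
arbitrary $Q_U,Q_V\in\cQ$, so any alignments obeying those bounds could be used
below, at the cost of changing the constant.

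As in \citet{xie2025}, the well-behaved nodes are
\[
  \cW^r=\{i:\|\wh X^r_{i\cdot}-R^r_{i\cdot}\|\le1/2\},\qquad
  \cW^c=\{j:\|\wh X^c_{j\cdot}-R^c_{j\cdot}\|\le1/2\}.
\]

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:B} and~\ref{as:theta} hold, and put
$C=2^{14}\kappa^2\beta^{-4}$.
\begin{enumerate}
\item[(i)] If $\min(n,m)\ge\exp(1/\beta)$, then with probability at least
$1-1/n-1/m$,
\[
  |\cV^r\setminus\cW^r|<\frac{C\tau_n^2\Delta^2}{\theta_{\min}^2\|\gamma\|^2}
  \qquad\text{and}\qquad
  |\cV^c\setminus\cW^c|<\frac{C\tau_m^2\Delta^2}{\gamma_{\min}^2\|\theta\|^2}.
\]
\item[(ii)] If $K=\kappa$ and $|\cV^r\setminus\cW^r|<\min_kn_k$, then $\cW^r$ is
correctly clustered. If $L=\kappa$ and $|\cV^c\setminus\cW^c|<\min_lm_l$, then
$\cW^c$ is correctly clustered.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:main} derives the theorem from the propositions. For
non-singular $B$ we have $K=L=\kappa$, and we recover all of Theorem~1 of
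\citet{xie2025}. For rectangular $B$ we recover both of its bounds, together
with correct clustering on the side with fewer communities. The one remaining
assertion, correct clustering on the other side, is false under their
hypotheses. Appendix~\ref{app:additional} gives counterexamples and the
corrected statement. As an illustration of (i), suppose that $n$ and $m$ are of
the same order and the entries of $\theta$ and $\gamma$ lie between two
positive constants. Then both bounds are $O(\log^3n)$.

\section{Discussion}\label{sec:discussion}

The analysis of Bi-SCORE reduces to a deterministic inequality,
\eqref{eq:deterministic} below, and a bound on $\|A-\Omega\|$. The first holds
for every data matrix, and the second is the only place where the Poisson law
is used.

Two extensions follow at once. Any other distribution of weights with mean
$\Omega$ gives a misclustering bound as soon as its noise is controlled in
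spectral norm. Also, any thresholds of size at least $1/\beta$ may replace
$\log n$ and $\log m$. On the other hand, $\beta$ comes from compactness, so
letting $K$ and $L$ grow would require a quantitative form of
Proposition~\ref{prop:mean}.

\appendix

\section{Proofs}\label{app:proofs}

We use two facts from matrix analysis \citep{horn2012}. The Perron--Frobenius
theorem says that the largest eigenvalue of a symmetric, nonnegative,
irreducible matrix is simple and has a positive eigenvector. Weyl's inequality
says that $|\sigma_k(M)-\sigma_k(M')|\le\|M-M'\|$. Write $N=A-\Omega$, and for
$M\in\mR^{n\times m}$ put
\[
  \overline M=\begin{pmatrix}0&M\\M^\top&0\end{pmatrix}.
\]
A singular pair $u,v$ of $M$ with singular value $\sigma$ gives eigenvectors
$\binom{u}{\pm v}$ of $\overline M$ with eigenvalues $\pm\sigma$. All other
eigenvalues are zero, so $\|\overline M\|=\|M\|$.

\subsection{Proof of Proposition~\ref{prop:mean}}\label{app:mean}

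\begin{proof}
Let $J_\theta$ and $J_\gamma$ have the orthonormal columns
$\theta^{(k)}/\|\theta^{(k)}\|$ and $\gamma^{(l)}/\|\gamma^{(l)}\|$. Then
\[
  \Omega=\|\theta\|\|\gamma\|\,J_\theta SJ_\gamma^\top,\qquad
  S_{kl}=\frac{\|\theta^{(k)}\|}{\|\theta\|}\,B_{kl}\,
         \frac{\|\gamma^{(l)}\|}{\|\gamma\|}.
\]
Thus $\sigma_k(\Omega)=\|\theta\|\|\gamma\|\sigma_k(S)$, $U=J_\theta Y$ and
$V=J_\gamma H$, where $S=Y\Lambda_SH^\top$ is a compact SVD. This is
\eqref{eq:rows}.

The matrix $S$ lies in the compact set $\mathcal S$ of products $DBD'$, where
$D$ and $D'$ are diagonal with diagonal entries in $[\alpha,1]$. Every
$S\in\mathcal S$ has the rank and zero pattern of $B$, so $SS^\top$ and
$S^\top S$ are irreducible. By Perron--Frobenius, $\sigma_1(S)$ is simple and
its singular pair can be taken positive. Simplicity makes this pair continuous
in $S$. Hence $\sigma_1(S)-\sigma_2(S)$, $\sigma_\kappa(S)$, $Y_{k1}$ and
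$H_{l1}$ are positive continuous functions on $\mathcal S$. Let $\beta$ be the
least of their minima.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:noise}}\label{app:noise}

\begin{proof}
Let $\xi$ be a Poisson variable of mean $\cZ$, minus its mean. We claim that
\begin{equation}\label{eq:moments}
  \mE\tr\overline N^{\,q}\le(n+m)\,\mE\xi^q\qquad(q=0,1,2,\dots).
\end{equation}
The trace is the sum of $N_{e_1}\cdots N_{e_q}$ over closed walks
$v_0,\dots,v_q$ in the complete bipartite graph, where
$e_h=\{v_{h-1},v_h\}$. For a fixed walk, independence gives
\[
  \mE\exp\Bigl(\sum_hs_hN_{e_h}\Bigr)
  =\exp\Bigl(\sum_e\Omega_e\{\exp(u_e)-1-u_e\}\Bigr),
  \qquad u_e=\sum_{h:\,e_h=e}s_h .
\]
Comparing coefficients of $s_1\cdots s_q$ gives the usual moment--cumulant
formula
\[
  \mE(N_{e_1}\cdots N_{e_q})=\sum_\pi\prod_{b\in\pi}
  \Omega_{e_{\min b}}\,\mathbf 1\{e_h=e_{\min b}\text{ for all }h\in b\},
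\]
where $\pi$ runs over the partitions of $\{1,\dots,q\}$ with no singleton
block. The same calculation for one variable gives
$\mE\xi^q=\sum_\pi\cZ^{|\pi|}$.

Fix $\pi$. Its term is nonnegative, so we may sum it over all walks, closed or
not. We sum over $v_q,v_{q-1},\dots,v_0$ in that order. If $h$ is the first
element of its block, the sum over $v_h$ is a row or column sum of $\Omega$,
and so is at most $\cZ$. Otherwise $e_h$ must equal a specified earlier edge,
which leaves at most one choice of $v_h$. There are $n+m$ choices of $v_0$.
The total is at most $(n+m)\cZ^{|\pi|}$, and \eqref{eq:moments} follows.

Both $\|N\|$ and $-\|N\|$ are eigenvalues of $\overline N$. Summing
\eqref{eq:moments} over even $q$ with weights $t^q/q!$ therefore gives, for
$0\le t\le1$,
\[
  \mE\exp(t\|N\|)\le\mE\tr\cosh(t\overline N)\le(n+m)\,\mE\cosh(t\xi)
  \le(n+m)\exp(\cZ t^2),
\]
where the last step uses $\exp(u)-1-u\le u^2$ for $|u|\le1$. Take
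$t=\log(nm)/\Delta$, so that $t\le1$ and $\cZ t^2\le\log(nm)$. By Markov's
inequality,
\[
  P(\|N\|\ge2\Delta)\le(n+m)\exp\{\log(nm)-2\log(nm)\}=1/n+1/m.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:vectors}}\label{app:vectors}

\begin{proof}
Put $g=\beta\|\theta\|\|\gamma\|$, and let $\mathcal I$ be either $\{1\}$ or
$\{2,\dots,\kappa\}$. Let $F$ and $\wh F$ consist of the columns indexed by
$\mathcal I$ of $2^{-1/2}\binom{U}{V}$ and $2^{-1/2}\binom{\wh U}{\wh V}$. For
$k\in\mathcal I$, the corresponding column $\hat f_k$ of $\wh F$ is a unit
eigenvector of $\overline A$ with eigenvalue $\sigma_k(A)$. By
Proposition~\ref{prop:mean}, the eigenvalues of $\overline\Omega$ on the
orthogonal complement of the columns of $F$ are at distance at least $g$ from
$\sigma_k(\Omega)$. Together with Weyl's inequality, this gives
\[
  g\|(I-FF^\top)\hat f_k\|
  \le\|\overline\Omega\hat f_k-\sigma_k(\Omega)\hat f_k\|
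  \le\|N\|+|\sigma_k(A)-\sigma_k(\Omega)|\le2\|N\| .
\]
Take a polar decomposition $F^\top\wh F=OT$, with $O$ orthogonal and $T$
symmetric with eigenvalues in $[0,1]$. Then
\[
  \|\wh F-FO\|_F^2=2\tr(I-T)\le2\tr(I-T^2)=2\|(I-FF^\top)\wh F\|_F^2
  \le8|\mathcal I|\,\|N\|^2/g^2 .
\]
Let $Q$ have the two matrices $O$ as its diagonal blocks. Add the two bounds
and multiply by $2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:ratio}}\label{app:ratio}

\begin{proof}
We first verify \eqref{eq:key}. Truncation does not increase the distance to
$r\in[-\tau,\tau]$, so
\[
  |\hat a|\,|\hat r-r|\le|\hat b-r\hat a|\le|\hat b-b|+\tau|\hat a-a| ,
\]
and this is trivially true if $\hat a=0$. Since $|\hat r-r|\le2\tau$, replacing
$|\hat a|$ by $|a|$ on the left costs at most $2\tau|\hat a-a|$. This proves
\eqref{eq:key}.

Now let $a,b$ be entries $1$ and $k+1$ of row $i$ of $UQ_U$, and let
$\hat a,\hat b$ be the same entries of $\wh U$. By \eqref{eq:rows},
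$|a|\ge\beta\theta_{\min}/\|\theta\|$. The rows of $Y$ have norm at most one,
so \eqref{eq:ratio} gives $|b/a|\le1/\beta\le\tau_n$. As $\tau_n\ge1$,
inequality \eqref{eq:key} yields
\[
  |\wh R^r_{ik}-R^r_{ik}|
  \le\frac{4\tau_n\|\theta\|}{\beta\theta_{\min}}\,\|(\wh U-UQ_U)_{i\cdot}\| .
\]
Square and sum over $i$ and $k$. The column bound is symmetric.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
By symmetry we consider the row nodes.

(i) By \eqref{eq:ratio}, $R^r$ has at most $K$ distinct rows. Hence
$\|\wh X^r-\wh R^r\|_F\le\|R^r-\wh R^r\|_F$, and so
$\|\wh X^r-R^r\|_F\le2\|\wh R^r-R^r\|_F$. Propositions~\ref{prop:vectors}
and~\ref{prop:ratio} now give, for every outcome $A$,
\begin{equation}\label{eq:deterministic}
  |\cV^r\setminus\cW^r|\le4\|\wh X^r-R^r\|_F^2\le16\|\wh R^r-R^r\|_F^2
  \le\frac{2^{12}\kappa^2}{\beta^4}\,
  \frac{\tau_n^2\|A-\Omega\|^2}{\theta_{\min}^2\|\gamma\|^2}.
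\end{equation}
Both bounds in (i) thus hold on the single event of
Proposition~\ref{prop:noise}.

(ii) If $K=\kappa$, then $YQ_U$ is square and its rows are orthogonal. Let $x$
and $y$ be rows of $R^r$ from different communities. By \eqref{eq:ratio},
$1+\langle x,y\rangle=0$, and therefore
\[
  \|x-y\|^2=\|x+y\|^2+4\ge4 .
\]
This distance exceeds twice the radius $1/2$, so nodes of $\cW^r$ from
different communities have different rows in $\wh X^r$. By hypothesis $\cW^r$
meets all $K$ communities, and $\wh X^r$ has at most $K$ distinct rows. Within
$\cW^r$, each community therefore uses exactly one of them.
\end{proof}

\section{Additional Results}\label{app:additional}

Suppose that $2\le K<L$; the case $2\le L<K$ is symmetric. Then $H$ is not
square, and its rows are not orthonormal, whereas the proof of Proposition~3 in
\citet{xie2025} treats them as such. The next result describes what can be said
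about the column nodes.

\begin{proposition}\label{prop:rect}
\begin{enumerate}
\item[(i)] Suppose that no two columns of $B$ are proportional. There is
$\rho\in(0,1/2]$, depending only on $B$ and $\alpha$, such that both parts of
Theorem~\ref{thm:main} hold for the column nodes without the condition
$L=\kappa$, once the radius $1/2$ in $\cW^c$ is replaced by $\rho$ and $C$ by
$C/(4\rho^2)$.
\item[(ii)] Neither the condition on the columns nor the change of radius can
be omitted, even under all the hypotheses of \citet{xie2025} for $B$ of full
rank.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) For $l\ne l'$, let $w\in\mR^L$ have entries $1/H_{l1}$ at $l$,
$-1/H_{l'1}$ at $l'$, and zero elsewhere. By \eqref{eq:ratio}, the rows of
$R^c$ for these communities are at distance
$\|H^\top w\|\ge\|Sw\|/\|S\|$, with $S$ as in Appendix~\ref{app:mean}. Any two
columns of $S$ are linearly independent, so $\|Sw\|/\|S\|$ is positive and
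continuous on $\mathcal S$. All these distances thus have a common lower bound
$\delta>0$. Take $\rho=\min(1/2,\delta/3)$. The counting argument in
Appendix~\ref{app:main}(ii) applies because $\delta>2\rho$, and the factor $4$
in \eqref{eq:deterministic} becomes $\rho^{-2}$.

(ii) Let $n=m$ be a large multiple of $6$, let the communities on each side
have equal sizes, and let all $\theta_i$ and $\gamma_j$ equal one positive
constant. Take
\[
  B=\begin{pmatrix}1&1/2&1/2\\1/2&1&1-\varepsilon\end{pmatrix},
  \qquad0\le\varepsilon<1 .
\]
Assumptions~\ref{as:B} and~\ref{as:theta} hold. So does the growth condition of
\citet{xie2025}, which amounts to
$\Delta^2=o(\theta_{\min}\gamma_{\min}\|\theta\|_1\|\gamma\|_1)$.

First let $\varepsilon=0$. Split the column nodes outside community~1 into sets
$G_1,\dots,G_4$ of size $m/6$. Communities 2 and 3 can be $G_1\cup G_2$ and
$G_3\cup G_4$, or they can be $G_1\cup G_3$ and $G_2\cup G_4$. These two
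labelings give the same $\Omega$, and hence the same joint law of the output,
$\cW^r$ and $\cW^c$. By Theorem~\ref{thm:main}(i), with probability at least
$1-2/n$ only $O(\log^3n)$ nodes are not well-behaved, and the same is true for
any fixed radius. On this event both size hypotheses hold, and $\cW^c$ contains
a node of $G_1$ and a node of $G_2$. One labeling puts these nodes together and
the other separates them. For at least one labeling, correct clustering of
$\cW^c$ therefore fails, with the size hypotheses satisfied, with probability
at least $1/2-1/n$.

Next let $\varepsilon>0$ be small and rational, so that no two columns of $B$
are proportional. Here $S=B/\sqrt6$ for every $n$. By continuity, the rows of
$R^c$ for communities 2 and 3 are distinct but less than $1/2$ apart. Choose
the common value of $\theta_i$ and $\gamma_j$ so that $\Omega$ has integer
entries, and let the permutation matrix $\Pi$ exchange a node of community~2
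with a node of community~3. The outcome $A=\Omega\Pi$ has positive probability.
For this outcome, $\wh U=UD$ and $\wh V=\Pi VD$ with $D$ a diagonal sign
matrix. Since $\|\Pi V-V\|_F\to0$, for large $n$ we have $Q_U=Q_V=D$,
$\wh X^r=R^r$ and $\wh X^c=\Pi R^c$. Every node is then well-behaved with radius
$1/2$, yet the two exchanged nodes are misclustered.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Bacry et~al.(2018)]{bacry2018}
Bacry, E., Ga\"iffas, S., and Muzy, J.-F. (2018).
Concentration inequalities for matrix martingales in continuous time.
\emph{Probability Theory and Related Fields} 170, 525--553. arXiv:1412.7705.

\bibitem[Bandeira and van Handel(2016)]{bandeira2016}
Bandeira, A.~S. and van Handel, R. (2016).
Sharp nonasymptotic bounds on the norm of random matrices with independent
entries. \emph{Annals of Probability} 44, 2479--2506.

\bibitem[Buchholz(2001)]{buchholz2001}
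Buchholz, A. (2001).
Operator Khintchine inequality in non-commutative probability.
\emph{Mathematische Annalen} 319, 1--16.

\bibitem[Horn and Johnson(2012)]{horn2012}
Horn, R.~A. and Johnson, C.~R. (2012).
\emph{Matrix Analysis}, 2nd ed. Cambridge University Press.

\bibitem[Jin(2015)]{jin2015}
Jin, J. (2015). Fast community detection by SCORE.
\emph{Annals of Statistics} 43, 57--89.

\bibitem[Ke and Jin(2023)]{ke2023}
Ke, Z.~T. and Jin, J. (2023).
The SCORE normalization, especially for heterogeneous network and text data.
\emph{Stat} 12, e545. arXiv:2204.11097.

\bibitem[Lei and Rinaldo(2015)]{lei2015}
Lei, J. and Rinaldo, A. (2015).
Consistency of spectral clustering in stochastic block models.
\emph{Annals of Statistics} 43, 215--237.

\bibitem[Qing(2026)]{qing2026}
Qing, H. (2026). Exact community recovery in bipartite networks.
arXiv:2609.12445.

\bibitem[Rohe et~al.(2016)]{rohe2016}
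Rohe, K., Qin, T., and Yu, B. (2016).
Co-clustering directed graphs to discover asymmetries and directional
communities. \emph{Proceedings of the National Academy of Sciences} 113,
12679--12684.

\bibitem[Wang et~al.(2020)]{wang2020}
Wang, Z., Liang, Y., and Ji, P. (2020).
Spectral algorithms for community detection in directed networks.
\emph{Journal of Machine Learning Research} 21. arXiv:2008.03820.

\bibitem[Xie et~al.(2025)]{xie2025}
Xie, Z., Pan, R., and Zhang, Y. (2025).
Bi-SCORE for weighted bipartite networks with application in knowledge source
discovery. arXiv:2508.21467.

\bibitem[Yu et~al.(2015)]{yu2015}
Yu, Y., Wang, T., and Samworth, R.~J. (2015).
A useful variant of the Davis--Kahan theorem for statisticians.
\emph{Biometrika} 102, 315--323.

\end{thebibliography}

\end{document}
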